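# What Double Communication Buys: The Price of Self-Stabilization in Decentralized Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-communication symmetric ADMM (DS-ADMM) of Huang et al. converges from every initial state and keeps its variables bounded. The usual single-message methods do not: they rely on an invariant that one fault destroys. We determine what this property, self-stabilization, costs for constant-coefficient methods on a network with spectral gap $\rho$. If the coefficients do not depend on the network, $\Omega(\rho^{-2})$ iterations are necessary, whatever the memory and the number of messages. With tuned coefficients and at most three stored vectors per agent, $\Omega(\rho^{-1})$ are necessary. Both bounds are attained. With four stored vectors the loss disappears. We give a proximal method that uses half the communication of DS-ADMM per iteration, converges from every state on convex composite problems, and has the optimal dependence $\rho^{-1/2}$ in both the smooth strongly convex and the nonsmooth case. DS-ADMM needs $\Omega(\rho^{-1})$ iterations under every tuning.

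## 1 Introduction

In decentralized optimization, agents minimize a sum of private functions by exchanging vectors with their neighbors. Part of the appeal is that no single machine is indispensable. Yet many standard algorithms depend on a global invariant. In PG-EXTRA (Shi et al., 2015), NIDS (Li et al., 2019) and the accelerated dual methods of Scaman et al. (2017), certain local variables must sum to zero over the network. If an agent leaves or a stored value is corrupted, the sum changes and the iterates approach a wrong point.

Huang et al. (2025) encode consensus by the symmetric constraints $u=Wv$, $v=Wu$, where $W$ is the mixing matrix. Their algorithm, DS-ADMM, sends four vectors in two rounds per iteration, and they propose it as a way to converge faster. The construction has another consequence that they do not discuss. Its Lagrange multipliers are stored at the nodes and obey no invariant, so the method recovers from any state. Borrowing the term of Dijkstra (1974), we call such a method *self-stabilizing*.

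This raises a question. *How fast can a method be if it is as robust as DS-ADMM, and how much memory and communication does it need?* Our contributions are the following.

- We prove that every self-stabilizing linear scheme with network-independent coefficients needs $\Omega(\rho^{-2})$ iterations on rings, even from the zero state and without faults.
- We find a memory threshold for tuned schemes. Three stored vectors give the same order as two, namely $\rho^{-1}$, while four give $\rho^{-1/2}$.
- We construct SS-DRS, which stores four vectors and sends two in a single round. It converges for all admissible parameters and all initial states. Once tuned, it needs $O(\sqrt{\kappa/\rho}\,\log(1/\varepsilon))$ rounds on smooth problems with condition number $\kappa$, and $O(1/(\varepsilon\sqrt\rho))$ rounds on Lipschitz problems. Neither its memory nor its number of messages can be lowered.
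- We show that the convergence factor of DS-ADMM is at least $1-12\rho$ on every network and for all parameters.

The table gives the iterations per digit of accuracy for averaging on a ring of $n$ agents, where $\rho\asymp n^{-2}$. The number of vectors sent per iteration is any fixed $k\ge2$.

| Coefficients | Stored vectors | Best self-stabilizing scheme | Plain or heavy-ball gossip |
|---|---|---|---|
| network-independent | any number $\ge2$ | $\Theta(\rho^{-2})$ | $O(\rho^{-1})$ |
| tuned | 2 or 3 | $\Theta(\rho^{-1})$ | $O(\rho^{-1/2})$ |
| tuned | 4 | $\Theta(\rho^{-1/2})$ | $O(\rho^{-1/2})$ |

On the ring, DS-ADMM thus needs $\Omega(n^4)$ iterations per digit with fixed parameters and $\Omega(n^2)$ with the best ones. SS-DRS needs $O(n)$.

### 1.1 Related Work

**Robust Average Consensus.** Freeman et al. (2010) characterize a class of averaging protocols that need no initialization. The closest precedent for our upper bounds is the proportional-integral estimator and its accelerated form (Van Scoy et al., 2015; Kia et al., 2019). For averaging, these attain the last two rows of the table with two and four states. We prove matching lower bounds over all linear schemes, and we attain the same orders for composite optimization.

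**Robust Decentralized Optimization.** The algorithm of Wang and Elia (2010) applies the Laplacian twice and tolerates perturbations (Bin et al., 2022). Van Scoy and Lessard (2023) illustrate by simulation the use of robust or accelerated estimators inside optimization methods. Donato Ridgley et al. (2021) recover from any state with one message by letting a variable grow linearly in time. They identify this growth as a fundamental trade-off, so the need for two messages is not new. Edge-based ADMM (Bastianello et al., 2021) needs no initialization but stores a vector for each neighbor. Beyond averaging, we know of no earlier self-stabilizing method that reaches the optimal orders with constant memory and constant communication per iteration.

**Complexity and Memory.** The communication orders $\sqrt{\kappa/\rho}\,\log(1/\varepsilon)$ and $1/(\varepsilon\sqrt\rho)$ were shown to be optimal for black-box methods by Scaman et al. (2017, 2018). Their Chebyshev acceleration can be added to a self-stabilizing method. It requires an inner loop of $\Theta(\rho^{-1/2})$ rounds whose phase all agents share. We count stored vectors as Ryu (2020) and Malitsky and Tam (2023) do, and we bound rates through characteristic polynomials in the spirit of Arjevani et al. (2016).

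## 2 Preliminaries

### 2.1 Problem Setup

The $n$ agents solve
$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^n\big[f_i(x)+g_i(x)\big],\tag{1}$$
where $f_i$ and $g_i$ are closed, proper, convex and known only to agent $i$. For stacked vectors write $f(u)=\sum_if_i(u_i)$, $g(v)=\sum_ig_i(v_i)$ and $\mathbf x=\mathbf 1\otimes x$. Let $\operatorname{Prox}_{\eta f}=(I+\eta\partial f)^{-1}$ and $\|w\|_M^2=\langle w,Mw\rangle$.

A triple $(x,s_f,s_g)\in\mathbb R^d\times\mathbb R^{nd}\times\mathbb R^{nd}$ is *balanced* if $\sum_i(s_{f,i}+s_{g,i})=0$. It is a *KKT triple* if also $s_f\in\partial f(\mathbf x)$ and $s_g\in\partial g(\mathbf x)$. We assume that a KKT triple exists.

The *averaging problem* is the case $d=1$, $f_i(x)=\frac12(x-c_i)^2$, $g_i=0$. Its solution is the mean $\bar c$.

### 2.2 Graph Topology

The graph is undirected and connected. The mixing matrix $W$ is symmetric and stochastic, with positive entries exactly on the edges and the diagonal. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and $\rho=1-\max\{|\lambda_2|,|\lambda_n|\}$. We also write $W$ for $W\otimes I_d$, and put
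$$\mathcal L=\tfrac14(I-W).$$
The nonzero eigenvalues of $\mathcal L$ lie in $[\rho/4,1/2]$. Let $\Pi$ be the orthogonal projection onto its range and $\mathcal L^\dagger$ its pseudoinverse. The *ring* is the $n$-cycle with all weights $1/3$. For $n\ge4$ it has $\rho=1-\lambda_2=\frac43\sin^2(\pi/n)$.

### 2.3 Linear Schemes and Self-Stabilization

**Definition 1.** In an *$(m,k)$ linear scheme*, each agent keeps $m$ vectors between iterations. An iteration is a fixed finite list of operations of three kinds:

- forming a linear combination with scalar coefficients;
- evaluating a proximal map or gradient of $f_i$ or $g_i$;
- broadcasting a vector and receiving the corresponding $W$-average.

There are $k$ broadcasts, and one designated vector is the output $x_i^{(t)}$. The coefficients are the same for all agents and all iterations.

**Definition 2.** A scheme is *self-stabilizing* on $W$ for a class of problems if, for every problem in the class and every initial state, the states stay bounded and all outputs converge to a common minimizer. Its *convergence factor* $q(W)$ is the supremum of $\limsup_t\|x^{(t)}-\bar c\mathbf 1\|^{1/t}$ over averaging problems, starting from the zero state.

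DS-ADMM is a linear scheme. With $A=\binom WI$, $B=\binom IW$ and $Q=\beta((1+\tau)I-W^2)$, it reads
$$\begin{aligned}
u^+&=\arg\min_{u'}\ f(u')-\langle\lambda,Au'\rangle+\tfrac\beta2\|Au'-Bv\|^2+\tfrac12\|u'-u\|_Q^2,\\
\lambda'&=\lambda-r\beta(Au^+-Bv),\\
v^+&=\arg\min_{v'}\ g(v')+\langle\lambda',Bv'\rangle+\tfrac\beta2\|Au^+-Bv'\|^2+\tfrac12\|v'-v\|_Q^2,\\
\lambda^+&=\lambda'-\beta(Au^+-Bv^+).
\end{aligned}\tag{2}$$
For $\beta>0$, $Q\succ0$ and $0<r<1$, an iteration of this form converges to a KKT point from any starting point (Gu et al., 2015). So DS-ADMM is self-stabilizing.

## 3 Method

We first explain why self-stabilization tends to square the spectral gap, then remove the loss with a filter and state the algorithm.

### 3.1 Two Laplacian Factors

Along an eigenvector of $W$ with eigenvalue $w$, the constraint matrix $(A,-B)$ has squared singular values $(1\pm w)^2$. The same square appears in a simpler $(2,2)$ scheme:
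$$\begin{aligned}
u&=\operatorname{Prox}_{\eta f}(z),& v&=\operatorname{Prox}_{\eta g}\big(2u-z-\mathcal L(u+y)\big),\\
z^+&=z+v-u,& y^+&=y+\mathcal Lv.
\end{aligned}\tag{3}$$
This is Douglas–Rachford splitting (Lions and Mercier, 1979) with a multiplier of Wang–Elia type. The multiplier $y$ acts through $\mathcal L$, so an error in its network mean is harmless. It is also updated through $\mathcal L$, so that mean does not drift. The loop therefore has gain $\mathcal L^2$. Lemma 2 in Appendix E shows that a double zero of this kind is unavoidable.

### 3.2 A Filtered Multiplier Update

The second factor must vanish on consensus vectors, but it need not be small on the others. For $0<\omega\le\frac12$ put
$$K=\mathcal L+\omega^2I,\qquad\text{so that}\qquad\omega^2I\preceq K\preceq\tfrac34I.$$
If $\omega^2\le\rho/4$, then $\frac12I\preceq\mathcal LK^{-1}\preceq I$ on the range of $\mathcal L$. We would therefore like to update $y$ by $\mathcal LK^{-1}v=v-\omega^2K^{-1}v$.

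The vector $\omega^2K^{-1}v$ is not available locally. We track it by a damped second-order recursion with state $(p,b)$ and output $a$, taking one step per iteration. The tracking error need not be small, because the recursion is arranged so that the whole method satisfies an exact energy identity.

### 3.3 Algorithm

> **Algorithm 1: Self-Stabilizing Douglas–Rachford Splitting (SS-DRS)**
>
> **Input:** $\eta>0$, $\omega\in(0,\frac12]$, and arbitrary $z_i,y_i,p_i,b_i\in\mathbb R^d$. Each agent $i$ repeats:
>
> **[Local update 1]**
> $$u_i=\operatorname{Prox}_{\eta f_i}(z_i),\qquad a_i=b_i+p_i,\qquad e_i=u_i+y_i-\tfrac12a_i.$$
> **[Communication]** Broadcast $(a_i,e_i)$ and form $(\mathcal La)_i$ and $(\mathcal Le)_i$.
>
> **[Local update 2]**
> $$\begin{aligned}v_i&=\operatorname{Prox}_{\eta g_i}\big(2u_i-z_i-(\mathcal Le)_i\big),\\ z_i^+&=z_i+v_i-u_i,\\ y_i^+&=y_i+v_i-a_i,\\ p_i^+&=p_i+\omega^2(v_i-a_i)-(\mathcal La)_i,\\ b_i^+&=(1-\omega)(a_i+p_i^+).\end{aligned}$$

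This is a $(4,2)$ scheme with one communication round and output $u_i$.

## 4 Convergence Analysis

The analysis uses the quadratic form
$$\mathcal E(z,y,p,b)=\|z\|^2+\|\Pi(Ky-p)\|_{K^{-1}}^2+\frac1{\omega^2}\|p\|^2_{\mathcal L(K^{-1}-I/2)}+\frac1{2\omega^2}\|b\|_{\mathcal L}^2 .$$
It is positive definite in the *reduced state* $(z,\Pi y,\Pi p,\Pi b)$, which determines $u$ and $v$. For a balanced triple define
$$V_t=\mathcal E\big(z^{(t)}-\mathbf x-\eta s_f,\ y^{(t)}+\eta\mathcal L^\dagger(s_f+s_g),\ p^{(t)},\ b^{(t)}\big).$$
If $\omega^2\le\rho/4$ and the initial state is zero, then
$$V_0\le\|\mathbf x+\eta s_f\|^2+2(\eta/\omega)^2\|s_f+s_g\|^2.\tag{4}$$
Proofs for this section are in Appendices A–C.

### 4.1 Global Convergence and Sublinear Rate

**Theorem 1.**

(a) For every $W$, every $\eta>0$, every $\omega\in(0,\frac12]$ and every initial state, all variables of SS-DRS converge. The vectors $u_i^{(t)}$ and $v_i^{(t)}$ tend to a common minimizer of (1).

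(b) Suppose all $f_i,g_i$ are $G$-Lipschitz and a minimizer satisfies $\|x^\star\|\le R$. Take $\omega^2\le\rho/4$ and $\eta=\omega R/G$, and start from zero. Then $\hat u=\frac1T\sum_{t<T}u^{(t)}$ satisfies
$$\frac1n\sum_{i=1}^nF(\hat u_i)-F(x^\star)\le\frac{37\,nGR}{\omega T}.$$

With $\omega=\sqrt\rho/2$, accuracy $\varepsilon$ in $F/n$ takes $O(GR/(\varepsilon\sqrt\rho))$ rounds. By part (a), a wrong estimate of $\rho$ can slow the method but cannot make it fail.

### 4.2 Linear Convergence

**Theorem 2.** Suppose all $f_i,g_i$ have $L$-Lipschitz gradients and all $f_i$ are $\mu$-strongly convex. Let $\omega^2\le\rho/4$ and
$$\nu=\min\{\eta\mu,\ \omega^2/(\eta L)\}.$$
There are absolute constants $C,c_0>0$ such that, from every initial state,
$$\|u^{(t)}-\mathbf x^\star\|+\|v^{(t)}-\mathbf x^\star\|\le Ce^{-c_0\nu t}\sqrt{V_0},\tag{5}$$
where $V_0$ refers to the unique KKT triple. If an arbitrary error of Euclidean norm at most $\Delta$ is added to the state after every iteration, (5) holds with the extra term $C\Delta/(\omega\nu)$.

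The choice $\omega=\sqrt\rho/2$, $\eta=\omega/\sqrt{\mu L}$ gives $\nu=\frac12\sqrt{\rho/\kappa}$, where $\kappa=L/\mu$.

**Proposition 1.** Scheme (3) satisfies Theorem 1(a). Under the assumptions of Theorem 2 on $f_i,g_i$, it satisfies (5) with $\nu=\min\{\eta\mu,\rho^2/(16\eta L)\}$ and with $\mathcal E=\|z\|^2+\|\Pi y\|^2$.

For averaging, $\eta=1$ and $\eta=\rho/4$ give the upper bounds in the first two rows of the table.

SS-DRS also converges linearly under the hypothesis used by Huang et al. Let
$$T_{\rm KKT}(u,v,\lambda)=\big(\partial f(u)-A^\top\lambda,\ \partial g(v)+B^\top\lambda,\ Au-Bv\big).$$
This map is *metrically subregular* at one of its zeros if, near that zero, the distance to the zero set is at most a constant times $\operatorname{dist}(0,T_{\rm KKT})$.

**Proposition 2.** If $T_{\rm KKT}$ is metrically subregular at each of its zeros, then $u^{(t)}$ and $v^{(t)}$ converge R-linearly in Theorem 1(a).

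## 5 Lower Bounds

In this section, schemes need only be self-stabilizing for averaging problems. Proofs are in Appendices D–F.

### 5.1 Network-Independent Coefficients

**Theorem 3.** For every $(m,k)$ linear scheme there are $C,\ell_0>0$ with the following property. Suppose the scheme is self-stabilizing on $W$ and $\ell=1-\lambda_2(W)\le\ell_0$. Let the data $c$ be a unit eigenvector for $\lambda_2$, and start from zero. Then
$$\sup_{t\ge T}\|x^{(t)}-\bar c\mathbf 1\|\ge\tfrac12\,8^{-m}e^{-C\ell^2T}\qquad\text{for all }T\ge1.$$
In particular, $q(W)\ge1-C\ell^2$.

We have $\ell=\rho$ on rings and whenever $W\succeq0$. Both requirements in Definition 2 are needed, as two versions of plain gossip show. Each has factor $1-\rho$. The version $x=c-y$, $y^+=y+(I-W)x$ is bounded but needs $\sum_iy_i=0$. The version $x=c-(I-W)y$, $y^+=y+x$ works from any state but is unbounded.

### 5.2 Tuned Coefficients

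**Theorem 4.** For each $k$ there is a constant $C_k$ with the following property. Let an $(m,k)$ linear scheme, whose coefficients may depend on $n$, be self-stabilizing on the ring of $n\ge4$ agents.

(a) If $m\le3$, then $q\ge1-C_k\rho$.

(b) If $m=4$, then $q\ge1-C_k\sqrt\rho$.

(c) If $\lfloor n/2\rfloor>(2m+1)k$, then $k\ge2$.

Thus SS-DRS has the least memory, the fewest messages and the fewest rounds per iteration that its rate permits. DS-ADMM also keeps four variables per agent, but it does not reach that rate.

**Proposition 3.** For every $W$ and all $\beta,\tau>0$ and $0<r\le1$, iteration (2) with output $u$ has $q(W)\ge1-12\rho$.

**Remark (nonlinear updates).** Let the messages, updates and outputs be arbitrary maps, common to all agents and iterations. Assume they are differentiable at a rest point where $c=0$ and all agents have the same state. Suppose that, whenever the initial state and data are within a small distance $r$ of this point, the states stay within $O(r)$ of it and the output error is $O(rq^t)$ with $q<1$. Differentiating at the rest point gives an $(m,k)$ linear scheme that obeys the same estimates. Hence the bounds on $q$ in Theorems 3 and 4 apply to such methods too.

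## 6 Conclusion

The extra communication in DS-ADMM buys recovery from arbitrary states. For constant-coefficient methods, this robustness squares the dependence on the spectral gap if the method is untuned or stores at most three vectors. SS-DRS shows that an estimate of the gap, four stored vectors and one round of two messages remove the loss, for smooth and nonsmooth problems alike. These results concern worst-case orders, and we have not compared the methods numerically. The lower bounds leave open what time-varying coefficients can achieve.

## References

- Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- N. Bastianello, R. Carli, L. Schenato, M. Todescato. Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence. *IEEE Trans. Automat. Control*, 2021.
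- M. Bin, I. Notarnicola, T. Parisini. Stability, linear convergence, and robustness of the Wang–Elia algorithm for distributed consensus optimization. *CDC*, 2022.
- E. W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Commun. ACM*, 1974.
- I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch. Self-healing first-order distributed optimization. *CDC*, 2021. arXiv:2104.01959.
- R. A. Freeman, T. R. Nelson, K. M. Lynch. A complete characterization of a class of robust linear average consensus protocols. *ACC*, 2010.
- Y. Gu, B. Jiang, D. Han. A semi-proximal-based strictly contractive Peaceman–Rachford splitting method. Preprint, 2015.
- J. Huang, X. Wang, D. Liu, J. Lan, R. Wu. Communication-efficient decentralized optimization via double-communication symmetric ADMM. arXiv:2511.05283, 2025.
- T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1976.
- S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, S. Martínez. Tutorial on dynamic average consensus. *IEEE Control Syst. Mag.*, 2019. arXiv:1803.04628.
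- Z. Li, W. Shi, M. Yan. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*, 2019.
- P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.
- Y. Malitsky, M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 2023.
- E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. *NeurIPS*, 2018.
- W. Shi, Q. Ling, G. Wu, W. Yin. A proximal gradient algorithm for decentralized composite optimization. *IEEE Trans. Signal Process.*, 2015.
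- B. Van Scoy, R. A. Freeman, K. M. Lynch. Design of robust dynamic average consensus estimators. *CDC*, 2015.
- B. Van Scoy, L. Lessard. A tutorial on the structure of distributed optimization algorithms. arXiv:2309.11393, 2023.
- J. Wang, N. Elia. Control approach to distributed optimization. *Allerton*, 2010.

# Appendix

## A The Energy Identity

The two proximal steps produce subgradients $\hat s_f\in\partial f(u)$ and $\hat s_g\in\partial g(v)$ with
$$\eta\hat s_f=z-u,\qquad\eta(\hat s_f+\hat s_g)=u-v-\mathcal L(u+y-a/2).\tag{6}$$
Fix a balanced triple. We pass to *error variables* by the replacements
$$\begin{gathered}u\leftarrow u-\mathbf x,\qquad v\leftarrow v-\mathbf x,\qquad z\leftarrow z-\mathbf x-\eta s_f,\\ y\leftarrow\Pi y+\eta\mathcal L^\dagger(s_f+s_g),\qquad(a,p,b)\leftarrow(\Pi a,\Pi p,\Pi b).\end{gathered}$$
In these variables put
$$\delta_f=\eta(\hat s_f-s_f),\quad\delta_g=\eta(\hat s_g-s_g),\quad\delta=\delta_f+\delta_g,\quad\xi=Ky-p,\quad\hat b=a+p^+.$$
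The iteration becomes
$$\begin{gathered}
\delta_f=z-u,\qquad\delta=u-v-\mathcal L(u+y-a/2),\qquad z^+=z+v-u,\\
y^+=y+\Pi v-a,\qquad p^+=p+\omega^2\Pi v-Ka,\qquad b^+=(1-\omega)\hat b.
\end{gathered}\tag{7}$$
Since $a=b+p$, it follows that
$$\xi^+=\xi+\mathcal Lv,\qquad(2I-K)p=\hat b-b+Kb-\omega^2\Pi v.\tag{8}$$

**Lemma 1.** In error variables, $V-V^+=2\langle\delta_f,u\rangle+2\langle\delta_g,v\rangle+\mathcal D$, where
$$\mathcal D=\|u-v\|^2_{I-\mathcal L}+\|u\|_{\mathcal L}^2+\frac{2-\omega}{2\omega}\|\hat b\|_{\mathcal L}^2 .$$

*Proof.* By (7),
$$\langle\delta_f,u\rangle+\langle\delta_g,v\rangle=\langle\delta_f,u-v\rangle+\langle\delta,v\rangle=\langle z,u-v\rangle-\|u-v\|^2-\langle\mathcal Lv,u+y-a/2\rangle.$$
Using $\|z\|^2-\|z^+\|^2=2\langle z,u-v\rangle-\|u-v\|^2$ and $2y-a=y^++y-\Pi v$, we get
$$2\langle\delta_f,u\rangle+2\langle\delta_g,v\rangle=\|z\|^2-\|z^+\|^2-\|u-v\|^2_{I-\mathcal L}-\|u\|^2_{\mathcal L}-\langle\mathcal Lv,y^++y\rangle.\tag{9}$$
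In the last term substitute $y=K^{-1}(\xi+p)$. Use $\mathcal Lv=\xi^+-\xi$ for the part containing $\xi$, and $\omega^2\Pi v=p^+-p+Ka$ for the part containing $p$. This gives
$$\langle\mathcal Lv,y^++y\rangle=\|\xi^+\|^2_{K^{-1}}-\|\xi\|^2_{K^{-1}}+\frac{\|p^+\|^2_{\mathcal LK^{-1}}-\|p\|^2_{\mathcal LK^{-1}}+\langle\mathcal La,p^++p\rangle}{\omega^2}.$$
Finally, $\hat b=a+p^+$ and $b=a-p$ give
$$2\langle\mathcal La,p^++p\rangle=\|\hat b\|_{\mathcal L}^2-\|b\|_{\mathcal L}^2-\|p^+\|_{\mathcal L}^2+\|p\|_{\mathcal L}^2,$$
and $\|\hat b\|^2_{\mathcal L}=\|b^+\|^2_{\mathcal L}+\omega(2-\omega)\|\hat b\|^2_{\mathcal L}$. Substitution in (9) proves the lemma. ∎

The term $\mathcal D$ does not depend on the triple. For a KKT triple, monotonicity of the subdifferentials gives $V^+\le V-\mathcal D$. The difference of two runs also satisfies (7), after projecting $y,a,p,b$ by $\Pi$. Hence one iteration is nonexpansive in the seminorm $\sqrt{\mathcal E}$.

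## B Proof of Theorem 1

We use the original variables here.

**(a)** Apply Lemma 1 with a KKT triple. The reduced state is bounded and $\sum_t\mathcal D_t<\infty$. Thus $u-v$, $\Pi u$, $\hat b$ and $\Pi b$ tend to zero. By (8), so does $\Pi p$.

Take a subsequence along which the reduced state converges. Along it, $u$ and $v$ tend to some $\mathbf x^\infty$, and $\hat s_f,\hat s_g$ tend to some $s_f^\infty,s_g^\infty$. By (6), $\eta(s_f^\infty+s_g^\infty)=-\lim\mathcal Ly$, so the limit triple is balanced. It is a KKT triple because subdifferentials have closed graphs. For this triple, $V_t$ is nonincreasing and tends to zero along the subsequence. So the reduced state, $u$ and $v$ converge.

It remains to treat the network means, denoted by bars. The pair $(\bar p,\bar b)$ obeys a linear recursion with convergent input $\bar v$ and matrix
$$\begin{pmatrix}1-\omega^2&-\omega^2\\(1-\omega)(2-\omega^2)&(1-\omega)(1-\omega^2)\end{pmatrix}.$$
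The determinant is $1-\omega$ and the trace is $(2-\omega)(1-\omega^2)\in(0,2-\omega)$. Both eigenvalues therefore lie in the open unit disc, and $(\bar p,\bar b)$ converges. Since $\omega^2\bar y-\bar p$ is constant, $\bar y$ converges too.

**(b)** Define $\hat v$ like $\hat u$, and let $\hat x$ be the mean of the $2n$ vectors $\hat u_i,\hat v_i$. Put $w=(\hat u-\hat{\mathbf x},\hat v-\hat{\mathbf x})$. Choose $(s_f,s_g)=-4G\sqrt n\,w/\|w\|$, or zero if $w=0$. The triple $(x^\star,s_f,s_g)$ is balanced, and (4) gives $V_0\le9nR^2+64nR^2$.

Sum Lemma 1 over $t<T$. The subgradient inequality and Jensen's inequality yield
$$f(\hat u)+g(\hat v)-F(x^\star)+4G\sqrt n\,\|w\|\le\frac{V_0}{2\eta T}\le\frac{37\,nGR}{\omega T}.$$
By the Lipschitz assumption,
$$\frac1n\sum_iF(\hat u_i)\le F(\hat x)+2G\sqrt n\,\|w\|\le f(\hat u)+g(\hat v)+(2+\sqrt2)G\sqrt n\,\|w\|.$$
The two displays prove the claim. ∎

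## C Proofs of Theorem 2 and Propositions 1 and 2

**Proof of Theorem 2.** We use error variables for the KKT triple. All implied constants are absolute. Note that $\nu\le\omega\sqrt{\mu/L}\le\omega$. Put
$$\tilde\xi=K^{-1/2}\xi,\qquad\tilde p=p/\omega,\qquad\tilde b=K^{1/2}b/\omega.$$
Since $K/2\preceq\mathcal L\preceq K$ on the range of $\mathcal L$,
$$V\asymp\|z\|^2+\|\tilde\xi\|^2+\|\tilde p\|^2+\|\tilde b\|^2.$$
Fix $T$, write $[w]=(\sum_{t<T}\|w^{(t)}\|^2)^{1/2}$, and set $\Gamma^2=V_0/\nu$. We show that $[z]$, $[\tilde b]$, $[\tilde p]$ and $[\tilde\xi]$ are $O(\Gamma)$.

*Step 1: the dissipated terms.* Strong convexity, cocoercivity and Lemma 1 give
$$V-V^+\ge\nu\big(\|u\|^2+\|\delta_f/\omega\|^2+\|\delta_g/\omega\|^2\big)+\tfrac12\|u-v\|^2+\tfrac{3\omega}8\|K^{1/2}\hat b/\omega\|^2.$$
Sum over $t$, and use (7), $K\succeq\omega^2I$ and $\|\tilde b^{(0)}\|^2\lesssim V_0$. We obtain
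$$[u],\ [v],\ [z],\ [z^+],\ [\delta/\omega],\ [\hat b],\ [\tilde b],\ [\tilde b^+]\lesssim\Gamma.\tag{10}$$

*Step 2: the filter.* Write $\hat b=b^++\omega\hat b$ in the second identity of (8), and take the inner product with $p/\omega^2$:
$$\|\tilde p\|^2\le\omega^{-2}\langle p,b^+-b\rangle+\langle\tilde p,\ \hat b+K^{1/2}\tilde b-\omega v\rangle.$$
Let $\Phi=\omega^{-2}\langle p,b\rangle$. The update of $p$ gives
$$\omega^{-2}\langle p,b^+-b\rangle=\Phi^+-\Phi-\langle v,b^+\rangle+\langle\tilde b+K^{1/2}\tilde p,\ \tilde b^+\rangle.$$
At all times $|\Phi|\le\|\tilde p\|\|\tilde b\|/\omega\lesssim V_0/\omega\le\Gamma^2$. Summing and applying Cauchy–Schwarz with (10) gives $[\tilde p]^2\lesssim\Gamma^2+\Gamma[\tilde p]$. Hence $[\tilde p]\lesssim\Gamma$.

*Step 3: the multiplier.* By (7),
$$\delta=z-z^+-\mathcal L\big(u+K^{-1}\xi+K^{-1}p-a/2\big).$$
Take the inner product with $\mathcal L^\dagger\xi$, and put $\Psi=\langle z,\mathcal L^\dagger\xi\rangle$. By (8),
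$$\|\tilde\xi\|^2=\Psi-\Psi^++\langle z^+,\Pi v\rangle-\langle\delta,\mathcal L^\dagger\xi\rangle-\langle\xi,\ u+K^{-1}p-a/2\rangle.$$
We have $\|\mathcal L^\dagger\xi\|\le2\|\tilde\xi\|/\omega$, so $|\Psi|\lesssim V_0/\omega\le\Gamma^2$. The last inner product is at most $\|\tilde\xi\|(\|u\|+2\|\tilde p\|+\|\tilde b\|)$ in absolute value. Summing gives $[\tilde\xi]^2\lesssim\Gamma^2+\Gamma[\tilde\xi]$, so $[\tilde\xi]\lesssim\Gamma$.

*Step 4: conclusion.* Since $V_t$ is nonincreasing, $TV_T\le\sum_{t<T}V_t\lesssim V_0/\nu$. So there is $T\asymp1/\nu$ such that $V_T\le V_0/4$ from every state. Also $\|u\|\le\|z\|$ and $\|u-v\|^2\le2V$. Iterating over blocks of length $T$ gives (5).

An error of norm $\Delta$ has seminorm $\sqrt{\mathcal E}\lesssim\Delta/\omega$. By nonexpansiveness, a perturbed run stays within $O(T\Delta/\omega)$ of the exact run from the same state for $T$ steps. Thus $\sqrt{V_{t+T}}\le\frac12\sqrt{V_t}+O(T\Delta/\omega)$, which gives the last claim. ∎

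**Proof of Proposition 1.** For (3), the error equations are $\delta_f=z-u$, $\delta=u-v-\mathcal L(u+y)$ and $y^+=y+\mathcal Lv$. Repeat the derivation of (9), using
$$2\langle\mathcal Lv,y\rangle=\|y^+\|^2-\|y\|^2-\|\mathcal Lv\|^2,\qquad\|\mathcal Lv\|^2\le\|v\|_{\mathcal L}^2.$$
The result is
$$V-V^+\ge2\langle\delta_f,u\rangle+2\langle\delta_g,v\rangle+\|u-v\|^2_{I-\mathcal L}+\|u\|_{\mathcal L}^2.$$
The subsequence argument of Appendix B gives convergence, and the mean of $y$ is constant.

For the rate, set $\omega=\rho/4$, so that $\|\mathcal L^\dagger\|\le1/\omega$. Step 1 bounds $[u],[v],[z],[z^+]$ and $[\delta/\omega]$. Step 3 applies with $\xi=\tilde\xi=y$ and without the terms in $p$ and $a$. Step 4 is unchanged. ∎

**Proof of Proposition 2.** We use the original variables, and constants may depend on the problem and the parameters. Put $r_t^2=\mathcal D_{t-1}+\mathcal D_t$. By (6) and (8), the vectors
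$$u-v,\quad\Pi u,\quad\Pi b,\quad\Pi p,\quad\eta(\hat s_f+\hat s_g)+\mathcal Ly$$
are $O(r_t)$ at time $t$.

The kernel of $(A,-B)$ consists of the pairs $(\mathbf x,\mathbf x)$. Hence the range of $\lambda\mapsto(A^\top\lambda,-B^\top\lambda)$ consists of the pairs whose $2n$ blocks sum to zero. Let $\lambda^{(t)}$ be the pseudoinverse of this map applied to $(\hat s_f,\hat s_g)$. Then $(u,v,\lambda)^{(t)}$ converges to a zero of $T_{\rm KKT}$, and its residual is $O(r_t)$.

For large $t$, subregularity gives a zero within distance $O(r_t)$. By (6), the corresponding KKT triple has $V_t=O(r_t^2)$. Let $\underline V_t$ be the infimum of $V_t$ over all KKT triples. Then
$$\underline V_{t+1}\le\underline V_t\le Cr_t^2\le C(\underline V_{t-1}-\underline V_{t+1}),$$
so $\underline V_t$ decays geometrically. Since $V_t$ is nonincreasing for every KKT triple, the $\sqrt{\mathcal E}$-distance from the state to its limit is at most $2\underline V_t^{1/2}$. Finally, $u$ and $v$ are Lipschitz functions of the reduced state. ∎

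## D Proof of Theorem 3

On averaging problems every operation is linear. Along an eigenvector of $I-W$ with eigenvalue $\ell$, the state $\theta\in\mathbb R^m$, the messages $\psi\in\mathbb R^k$ and the output satisfy
$$\psi=E_1\theta+E_2c+\ell E_3\psi,\qquad\theta^+=\mathsf A_0\theta+\mathsf B_0c+\ell F_1\psi,\qquad x=\mathsf C_0\theta+\mathsf D_0c+\ell F_2\psi.\tag{11}$$
Here $E_3$ is strictly lower triangular. Eliminating $\psi$ gives
$$\theta^+=\mathsf A_\ell\theta+\mathsf B_\ell c,\qquad x=\mathsf C_\ell\theta+\mathsf D_\ell c,$$
with coefficients polynomial in $\ell$. Let $\theta_\ell^t$ and $x_\ell^t$ be the response to $c=1$ from the zero state. Self-stabilization on $W$ implies:

- **(S1)** $\mathsf A_\ell$ is power bounded for each eigenvalue $\ell$ of $I-W$, including $0$.
- **(S2)** $\mathsf C_0\mathsf A_0^t\to0$.
- **(S3)** $\theta_0^t$ is bounded and $x_0^t\to1$.
- **(S4)** $x_\ell^t\to0$ for each nonzero eigenvalue $\ell$.

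These limits are approached geometrically, because the sequences satisfy linear recurrences. Now let $\ell=1-\lambda_2$ be small. The error in the theorem is $|x_\ell^t|$. All constants below depend only on the scheme.

*Step 1: the output stays near the wrong value.* We have
$$\theta_\ell^t-\theta_0^t=\sum_{j<t}\mathsf A_0^{t-1-j}w^j,\qquad w^j=(\mathsf A_\ell-\mathsf A_0)\theta_\ell^j+\mathsf B_\ell-\mathsf B_0,$$
and $\|w^j\|\le C\ell(1+\|\theta_\ell^j\|)$. Fix $H>0$. By (S1), (S3) and Gronwall's inequality, $\theta^t_\ell=O_H(1)$ for $t\le H/\ell$. By (S2), $\sum_t\|\mathsf C_0\mathsf A_0^t\|<\infty$. Hence
$$|x_\ell^t-x_0^t|=O_H(\ell)\qquad\text{for }t\le H/\ell.\tag{12}$$

*Step 2: a dichotomy.* We claim that there are $c_1,C_1>0$ such that each eigenvalue $\zeta$ of $\mathsf A_\ell$ satisfies
$$|1-\zeta|\ge c_1\ell\qquad\text{or}\qquad|\zeta|\ge e^{-C_1\ell^2}.\tag{13}$$
Only the eigenvalues that tend to $1$ as $\ell\to0$ need attention. Their total spectral projection $\mathsf P_\ell$ is analytic at $\ell=0$ (Kato, 1976, Chapter II). By (S1), $(\mathsf A_0-I)\mathsf P_0=0$. So $M_\ell=(\mathsf A_\ell-I)\mathsf P_\ell/\ell$ is analytic too. Its eigenvalues are the numbers $(\zeta-1)/\ell$ for this group, together with zeros. By (S1), they have nonpositive real parts at our value of $\ell$.

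Choose $c_1$ smaller than the modulus of every nonzero eigenvalue of $M_0$. The sum of the eigenvalues of $M_\ell$ of modulus below $c_1$ is analytic in $\ell$ and vanishes at $0$. It is therefore $O(\ell)$. As no term has positive real part, each has real part at least $-O(\ell)$. For these, $|\zeta|\ge1-O(\ell^2)$, which proves (13).

*Step 3: removing the fast modes.* Let $S$ be the forward shift and $\chi$ the characteristic polynomial of $\mathsf A_\ell$. By Cayley–Hamilton, the sequence $\chi(S)x_\ell$ is constant. By (S4), it is zero.

Call $\zeta$ *fast* if $|1-\zeta|\ge c_1\ell$. For a fast eigenvalue, the mean of $\zeta^N$ over $1\le N\le\lceil4/(c_1\ell)\rceil$ has modulus at most $\frac12$. So some $N=N(\zeta)$ in this range has $|1-\zeta^N|\ge\frac12$. Define, counting multiplicities,
$$\tilde x=\prod_{\zeta\text{ fast}}\frac{S^{N}-\zeta^{N}}{1-\zeta^{N}}\;x_\ell.$$
This polynomial in $S$ has degree $O(1/\ell)$. Its coefficients sum to $1$, and their moduli sum to at most $4^m$. Choose $t_0$ so that $|x_0^t-1|\le4^{-m-1}$ for $t\ge t_0$. By (12), $|\tilde x^{t_0}|\ge\frac12$ when $\ell$ is small.

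*Step 4: the slow modes persist.* We use an elementary form of Turán's power-sum argument. The sequence $\tilde x$ is annihilated by $\prod(S-\zeta)$, taken over the remaining eigenvalues. It is therefore annihilated by $\prod(1-\zeta^{-T}S^T)$. Evaluate this relation at $t_0$ and use (13):
$$\tfrac12\le|\tilde x^{t_0}|\le\big(2e^{C_1\ell^2T}\big)^m\sup_{t\ge T}|\tilde x^t|\le8^me^{mC_1\ell^2T}\sup_{t\ge T}|x_\ell^t|.\qquad∎$$

## E Proof of Theorem 4

Let $\mathcal H(\zeta,\ell)=\mathsf D_\ell+\mathsf C_\ell(\zeta I-\mathsf A_\ell)^{-1}\mathsf B_\ell$. For large $|\zeta|$,
$$\sum_{t\ge0}x_\ell^t\zeta^{-t}=\frac\zeta{\zeta-1}\,\mathcal H(\zeta,\ell).\tag{14}$$
By (11) and Schur complements,
$$\mathcal H=\det\begin{pmatrix}\zeta I-\mathsf A_0&-\ell F_1&-\mathsf B_0\\-E_1&I-\ell E_3&-E_2\\\mathsf C_0&\ell F_2&\mathsf D_0\end{pmatrix}\Big/\det\begin{pmatrix}\zeta I-\mathsf A_0&-\ell F_1\\-E_1&I-\ell E_3\end{pmatrix}.$$
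The denominator equals $\det(\zeta I-\mathsf A_\ell)$, and $\ell$ occurs in only $k$ columns of each matrix. Write $\mathcal H=N/P$ in lowest terms in $\mathbb R[\zeta,\ell]$, with $P$ monic in $\zeta$. Both $N$ and $P$ have degree at most $m$ in $\zeta$ and at most $k$ in $\ell$.

Call a nonzero eigenvalue $\ell$ of $I-W$ *good* if $N(\cdot,\ell)$ and $P(\cdot,\ell)$ have no common root. Their resultant is a nonzero polynomial of degree at most $2mk$, so all but $2mk$ distinct nonzero eigenvalues are good. At a good eigenvalue, (14) and (S4) show that $N(1,\ell)=0$ and that every root of $P(\cdot,\ell)$ has modulus at most $q<1$.

**Lemma 2.** Let the scheme be self-stabilizing on $W$, and let $I-W$ have more than $(2m+1)k$ distinct nonzero eigenvalues. Then $P(1,\ell)$ is a nonzero polynomial divisible by $\ell^2$.

*Proof.* There are more than $k$ good eigenvalues. Thus $N(1,\cdot)\equiv0$ and $P(1,\cdot)\not\equiv0$. In particular, $N/P$ vanishes at $\zeta=1$ for all small $\ell>0$, whether or not $\ell$ is an eigenvalue.

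Let $\mathsf P_0$ be the spectral projection of $\mathsf A_0$ at $1$, possibly zero. By (S1), near $\zeta=1$,
$$R_0:=(\zeta I-\mathsf A_0)^{-1}=\mathsf P_0/(\zeta-1)+O(1).$$
By (S2), $\mathsf C_0\mathsf P_0=0$. Since $\mathsf P_0\theta_0^t=t\,\mathsf P_0\mathsf B_0$, (S3) gives $\mathsf P_0\mathsf B_0=0$. So $\mathsf C_0R_0$ and $R_0\mathsf B_0$ are bounded near $1$. Also $\mathcal H(\zeta,0)=1+O(|\zeta-1|)$ by (14) and (S3).

Put $E=\mathsf A_\ell-\mathsf A_0=O(\ell)$. For a large fixed $H$, we have $\|R_0E\|\le\frac12$ on the circle $|\zeta-1|=H\ell$. On this circle $R=(\zeta I-\mathsf A_\ell)^{-1}$ is $O(1/\ell)$, while $\mathsf C_\ell R_0$ and $R_0\mathsf B_\ell$ are $O(1)$. The identity $R=R_0+R_0(E+ERE)R_0$ then gives
$$\mathcal H(\zeta,\ell)=\mathsf D_\ell+\mathsf C_\ell R_0\mathsf B_\ell+O(\ell)=\mathcal H(\zeta,0)+O(\ell)=1+O(\ell).$$

Let $\zeta_1,\dots,\zeta_j$ be the roots of $P(\cdot,\ell)$ inside the circle. Apply the maximum principle to $(N/P-1)\prod_i(\zeta-\zeta_i)$ and evaluate at $\zeta=1$:
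$$\prod_i|1-\zeta_i|\le O(\ell)\,(2H\ell)^j.$$
For small $\ell$ this excludes $j=0$, so the product is $O(\ell^2)$. The other roots of $P$ are bounded. Hence $P(1,\ell)=O(\ell^2)$. ∎

Part (c) follows because $\deg P(1,\cdot)\le k$.

For (a) and (b), implied constants depend only on $k$. We may assume that $n$ is large in terms of $k$, by enlarging $C_k$. Put $\gamma=1-q>0$.

*Sampling the spectrum.* The distinct nonzero eigenvalues are $\ell_j=\frac43\sin^2(\pi j/n)$ for $1\le j\le n/2$. Call $h=(J/n)^2$ a *scale* if $J$ is an integer with $1\le J\le n/(4(9k+1))$. The scales run from $h_0=n^{-2}\asymp\rho$ to a value $\asymp1$, and consecutive ones differ by a factor of at most $4$.

At least $k+1$ of the numbers $\ell_J,\ell_{2J},\dots,\ell_{(9k+1)J}$ are good. Let $G_h$ be the set of these. Its points are $\asymp h$. They are $\gtrsim h$ apart, since $\sin^2\alpha-\sin^2\beta=\sin(\alpha+\beta)\sin(\alpha-\beta)$. By Lagrange interpolation, every polynomial $\phi=\sum_i\phi_i\ell^i$ of degree at most $k$ satisfies
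$$\max_{G_h}|\phi|\asymp|\phi|_h:=\sum_i|\phi_i|h^i.\tag{15}$$

*Proof of (b).* At good eigenvalues, $\gamma^4\le|P(1,\ell)|\le16$. By (15) at the largest scale, the coefficients of $P(1,\cdot)$ are $O(1)$. Lemma 2, applied at a point of $G_{h_0}$, gives $\gamma^4\lesssim h_0^2$.

*Proof of (a).* Multiply $P$ by a power of $\zeta$ to make it cubic, and write
$$P(1+s,\ell)=s^3+a_2(\ell)s^2+a_1(\ell)s+a_0(\ell),\qquad a_0=\ell^2\phi(\ell).$$
At a good eigenvalue, the roots satisfy $|s_i|\le2$ and $\operatorname{Re}s_i\le-\gamma$. Therefore
$$0<a_i\le12,\qquad\gamma\le a_2,\qquad\gamma a_1\le3a_0,\qquad\gamma^2a_2\le3a_0,\qquad a_0\le a_1a_2.\tag{16}$$
The third and fourth inequalities follow from $a_1/a_0=-\sum_is_i^{-1}$ and $a_2/a_0=\sum_{i<j}(s_is_j)^{-1}$. The last is the Routh–Hurwitz condition. By (15) at the largest scale, all coefficients of $a_1$ and $a_2$ are $O(1)$.

Put $\alpha=|a_2|_{h_0}$ and $\Lambda=|\phi|_{h_0}>0$. At scale $h_0$, (15) and (16) give
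$$\gamma\lesssim\alpha\lesssim1,\qquad|a_1|_{h_0}\lesssim\Lambda h_0^2/\gamma,\qquad\alpha\lesssim\Lambda h_0^2/\gamma^2.\tag{17}$$
If $\gamma\le h_0$, there is nothing to prove. Otherwise there is a scale $h\asymp\alpha$. Since $h\ge h_0$,
$$|a_0|_h\ge h^2\Lambda,\qquad|a_2|_h\lesssim\alpha,\qquad|a_1|_h\le\frac h{h_0}|a_1|_{h_0}+O(h^2)\lesssim\frac{\alpha\Lambda h_0}\gamma+\alpha^2.$$
The Routh–Hurwitz condition on $G_h$ gives $|a_0|_h\lesssim|a_1|_h|a_2|_h$. Divide by $\alpha^2$ and use (17):
$$\Lambda\lesssim\frac{\Lambda h_0}\gamma+\alpha\lesssim\Lambda\Big(\frac{h_0}\gamma+\frac{h_0^2}{\gamma^2}\Big).$$
Hence $\gamma\lesssim h_0\asymp\rho$. ∎

## F Proof of Proposition 3

We may assume $12\rho<1$. Let the data be a unit eigenvector of $W$ with eigenvalue $w$, where $|w|=1-\rho$. Then $\bar c=0$, and we work along this eigenvector. Put $U=\sum_{t\ge0}u^{(t+1)}\zeta^t$ and $Y=\sum_{t\ge0}v^{(t+1)}\zeta^t$, and define
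$$\sigma=1-\zeta,\qquad\varphi=1+r\zeta,\qquad\delta=1-w^2,\qquad\Theta=(1+w^2)\varphi+(\delta+\tau)\sigma^2.$$
The multiplier updates give $\sigma\sum_t\lambda^{(t+1)}\zeta^t=-\beta\big((1+r)AU-\varphi BY\big)$. Along the eigenvector, $A^\top A=B^\top B=1+w^2$ and $A^\top B=2w$. The two optimality conditions in (2) become
$$(\Theta+\sigma/\beta)U-2w\zeta(\varphi+\sigma)Y=1/\beta,\qquad\Theta Y=2w(1+r)U.$$
Since $(1+r)\zeta=\varphi-\sigma$,
$$U=\frac\Theta{\beta D},\qquad D=\Theta(\Theta+\sigma/\beta)-4w^2(\varphi^2-\sigma^2).$$
Expand $D=\sum_{j=0}^4D_j\sigma^j$, using $\varphi=1+r-r\sigma$. Then $D_0=(1+r)^2\delta^2\in(0,16\rho^2]$. The parameter $\beta$ cancels from the combination
$$D_2+\frac r{1+r}D_1=2(1+r)(1+w^2)(\delta+\tau)-r^2\delta^2+4w^2\ge\delta+4w^2\ge1.$$

Let $\sigma_*$ be a root of $D$ of least modulus, and put $\varrho=\min\{1,|\sigma_*|\}$. By Vieta's formulas, $|D_1|\le4D_0/\varrho$ and $|D_2|\le6D_0/\varrho^2$. Hence $1\le8D_0/\varrho^2\le128\rho^2/\varrho^2$. It follows that $|\sigma_*|<12\rho<1$.

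If $\Theta$ vanished at $\sigma_*$, we would have $\varphi=\pm\sigma_*$, which is impossible for $|\sigma_*|<1$. So $U$ has a pole at a point with $|\zeta|<1+12\rho$. By the Cauchy–Hadamard formula, $q\ge1/(1+12\rho)\ge1-12\rho$. ∎
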